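# A One-Inequality Proof of the Convergence of FedProx

Claude

*Autonomous unpublished manuscript*

**Abstract** Malekmohammadi, Shaloudegi, Hu and Yu showed that the averaged iterates of `FedProx` converge to an exact solution of a convex federated learning problem when the step sizes are square summable but not summable. Their proof passes through maximal monotonicity and a nonlinear ergodic lemma. We give a short proof that needs neither. After subtracting an affine function from each user's objective, all users share a minimizer, and their heterogeneity becomes a shift of mean zero in the input of the local update. The theorem then follows by summing one inequality twice. In contrast to existing analyses of the stochastic proximal point method, we need no separate descent estimate and no bound on subgradients along the iterates. The same proof shows that the iterates converge without averaging.

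## 1 Introduction

In federated learning (FL), a server trains a model with the help of users who keep their data to themselves [1]. In each round of `FedProx` [2], every user takes a proximal step on its own objective and the server averages the results. With a fixed step size, this generally leads to the wrong point [3]. The main convergence theorem of Malekmohammadi et al. [4, Theorem 3] says that a suitably diminishing step size removes this bias: for convex objectives, the weighted averages of the iterates converge to a true minimizer.

We know of two earlier routes to this result. The first, due to Lions [5] and Passty [6], is the one taken in [4]. It identifies the limit points of the averages by maximal monotonicity, and shows that there is only one by a lemma of Brézis and Browder [7]. The second comes from incremental and stochastic proximal methods. Bertsekas [8] proved convergence of their iterates under bounded subgradients. Asi and Duchi [9] and, recently, Madariaga [10] relaxed this assumption by using two estimates: one keeps the iterates bounded, and the other makes the objective small once the subgradients along the iterates are controlled. These arguments carry over to `FedProx` with real-valued objectives. Convergence without averaging is also known for related penalization schemes [11]. Our contribution is therefore the proof, and we claim no priority for the removal of averaging.

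In this work, we show that the second estimate is unnecessary. When the problem is written so that all users share a minimizer, the boundedness estimate comes with a nonnegative remainder, and this remainder already identifies a limit point as a solution. The individual tools are classical. Shifting the input of a proximal map by a subgradient at a solution is used in [4, 10]. Our modified objectives are Bregman distances, which also appear in [10, Lemma 3.4] for the computation of a conditional expectation. The final passage from a subsequence to the whole sequence is the usual quasi-Fejér argument [12].

Section 2 fixes the notation. The proof is in Sect. 3.1. We apply it to the `FedRP` algorithm of [4] in Sect. 3.2, compare it with the earlier proofs in Sect. 3.3, and conclude in Sect. 4.

## 2 Background

There are $m$ users with convex objectives $f_i:\mathbb R^d\to\mathbb R$ and weights $\lambda_i$ that sum to 1. Users of weight zero affect neither the problem nor the server's model, so we take every $\lambda_i>0$. The problem is

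$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w),\qquad f:=\sum_{i=1}^m\lambda_i f_i, \tag{1}$$

and $\mathsf F$ denotes its set of solutions. For a proper, lower semicontinuous (lsc), convex function $h$ and $\eta>0$, the proximal map $\mathsf P_h^\eta(\mathbf v)$ is the unique minimizer of $h+\frac1{2\eta}\|\cdot-\mathbf v\|^2$. The Moreau envelope $\mathsf M_h^\eta(\mathbf v)$ is the minimum value. All norms are Euclidean.

With full participation, step sizes $\eta_t>0$ and any initial point $\mathbf w_1$, the local models, iterates and averaged iterates of `FedProx` are

$$\mathbf z_{t,i}=\mathsf P_{f_i}^{\eta_t}(\mathbf w_t),\qquad \mathbf w_{t+1}=\sum_i\lambda_i\mathbf z_{t,i},\qquad \bar{\mathbf w}_t=\frac{\sum_{s=1}^t\eta_s\mathbf w_s}{\sum_{s=1}^t\eta_s}. \tag{2}$$

The product-space form in [4, Eq. (23)] allows users to start from different points. It agrees with (2) after one round, so this makes no difference to the limits below.

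We use the textbook optimality condition for (1). For real-valued convex functions, $\partial f=\sum_i\lambda_i\partial f_i$ [13, Theorem 23.8]. Hence, at any solution $\mathbf w_\star$, there are vectors

$$\mathbf a_i\in\partial f_i(\mathbf w_\star)\quad\text{with}\quad\sum_i\lambda_i\mathbf a_i=\mathbf 0. \tag{3}$$

The proof in [4] uses the same fact when it chooses the zero subgradient at a solution.

## 3 Federated Learning as a Shifted Homogeneous Problem

### 3.1 `FedProx` as Shifted Proximal Steps

The following statement contains [4, Theorem 3]. It also contains [4, Theorem 4], where convergence of $\mathbf w_t$ requires strong convexity or a solution set with nonempty interior.

**Theorem 1** *Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex, and suppose that (1) has a solution. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $\mathbf w_t$ and $\bar{\mathbf w}_t$ converge to the same solution of (1).*

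*The conclusion also holds for proper lsc convex $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$, provided that (3) holds at some point $\mathbf w_\star$.*

We need only the standard three-point inequality (see e.g. [9, Lemma 3.3]), whose proof we include.

**Lemma 1** *Let $h$ be proper, lsc and convex, and let $\mathbf z=\mathsf P_h^\eta(\mathbf v)$. Then, for all $\mathbf x$,*

$$\|\mathbf z-\mathbf x\|^2+\|\mathbf z-\mathbf v\|^2+2\eta h(\mathbf z)\le\|\mathbf v-\mathbf x\|^2+2\eta h(\mathbf x).$$

*Proof* The point $\mathbf z$ minimizes $\phi:=2\eta h+\|\cdot-\mathbf v\|^2$. Thus, for $0<s<1$,

$$\phi(\mathbf z)\le\phi\big((1-s)\mathbf z+s\mathbf x\big)\le(1-s)\phi(\mathbf z)+s\phi(\mathbf x)-s(1-s)\|\mathbf z-\mathbf x\|^2.$$

Subtract $(1-s)\phi(\mathbf z)$, divide by $s$, and let $s\to0$. □

*Proof of Theorem 1* Fix $\mathbf w_\star$ and $\mathbf a_i$ as in (3), and set

$$g_i(\mathbf x):=f_i(\mathbf x)-f_i(\mathbf w_\star)-\langle\mathbf a_i,\mathbf x-\mathbf w_\star\rangle,\qquad \mathbf v_{t,i}:=\mathbf w_t-\eta_t\mathbf a_i,\qquad \mathfrak H:=\sum_i\lambda_i\|\mathbf a_i\|^2 .$$

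By (3), $g_i\ge0$ and $\sum_i\lambda_ig_i=f-f(\mathbf w_\star)$. So *the solutions of (1) are exactly the common zeros of the $g_i$*. Also $\mathbf z_{t,i}=\mathsf P_{g_i}^{\eta_t}(\mathbf v_{t,i})$, because $2\eta_tf_i+\|\cdot-\mathbf w_t\|^2$ and $2\eta_tg_i+\|\cdot-\mathbf v_{t,i}\|^2$ differ by a constant. For every $\mathbf x\in\mathsf F$, Lemma 1 therefore gives

$$\|\mathbf z_{t,i}-\mathbf x\|^2+\underbrace{\|\mathbf z_{t,i}-\mathbf v_{t,i}\|^2+2\eta_tg_i(\mathbf z_{t,i})}_{=:\,r_{t,i}\ \ge\ 0}\le\|\mathbf w_t-\mathbf x-\eta_t\mathbf a_i\|^2. \tag{4}$$

Average over the users, and put $r_t:=\sum_i\lambda_ir_{t,i}$. On the left we use convexity of $\|\cdot\|^2$. On the right the cross terms cancel by (3). We obtain

$$\boxed{\ \|\mathbf w_{t+1}-\mathbf x\|^2+r_t\le\|\mathbf w_t-\mathbf x\|^2+\mathfrak H\,\eta_t^2\qquad\text{for all }\mathbf x\in\mathsf F.\ } \tag{5}$$

First, sum (5) with $\mathbf x=\mathbf w_\star$. This shows that $\{\mathbf w_t\}$ is bounded and $\sum_tr_t<\infty$. Since $\sum_t\eta_t=\infty$, there is a subsequence along which $r_t/\eta_t\to0$ and $\mathbf w_t$ converges to some $\mathbf w_\infty$. Along it, $\mathbf v_{t,i}\to\mathbf w_\infty$ because $\eta_t\to0$. The two terms of $r_{t,i}$ then give $\mathbf z_{t,i}\to\mathbf w_\infty$ and $g_i(\mathbf z_{t,i})\to0$. By lower semicontinuity, $g_i(\mathbf w_\infty)=0$ for every $i$, so $\mathbf w_\infty\in\mathsf F$.

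Second, sum (5) with $\mathbf x=\mathbf w_\infty$, starting from round $k$:

$$\sup_{t\ge k}\|\mathbf w_t-\mathbf w_\infty\|^2\le\|\mathbf w_k-\mathbf w_\infty\|^2+\mathfrak H\sum_{s\ge k}\eta_s^2 .$$

The right side tends to 0 as $k$ runs through the subsequence. Hence $\mathbf w_t\to\mathbf w_\infty$. Since $\sum_t\eta_t=\infty$, the averages $\bar{\mathbf w}_t$ have the same limit. □

**On the existence of a solution**

The statement in [4] leaves the existence of a solution implicit. Its proof assumes that $\{\bar{\mathbf w}_t\}$ is bounded and deduces that $\mathsf F\ne\emptyset$. The next observation, which is not used above, shows that Theorem 1 covers this form of the hypothesis too.

**Proposition 1** *Let the $f_i$ be proper, lsc and convex with $f\not\equiv\infty$, and let $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then every limit point of $\{\bar{\mathbf w}_t\}$ solves (1).*

*Proof* The function $\mathsf M^\eta:=\sum_i\lambda_i\mathsf M_{f_i}^\eta$ is finite, convex and continuous, and it increases pointwise to $f$ as $\eta\downarrow0$ [14, Chap. 12]. Fix $\mathbf x$ with $f(\mathbf x)<\infty$, and fix $\varepsilon>0$. Averaging Lemma 1 for the functions $f_i$ gives

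$$2\eta_t\big(\mathsf M^{\eta_t}(\mathbf w_t)-f(\mathbf x)\big)\le\|\mathbf w_t-\mathbf x\|^2-\|\mathbf w_{t+1}-\mathbf x\|^2 .$$

We have $\mathsf M^\varepsilon\le\mathsf M^{\eta_t}$ for all but finitely many $t$. Summing and using Jensen's inequality, we get $\mathsf M^\varepsilon(\bar{\mathbf w}_t)\le f(\mathbf x)+C/\sum_{s\le t}\eta_s$ with $C$ independent of $t$. So every limit point $\mathbf u$ satisfies $\mathsf M^\varepsilon(\mathbf u)\le f(\mathbf x)$. Letting $\varepsilon\downarrow0$ gives $f(\mathbf u)\le f(\mathbf x)$. □

### 3.2 `FedRP` as Shifted Reflections

The `FedRP` algorithm [4, Eq. (37)] replaces the server update in (2) by $\mathbf w_{t+1}=\sum_i\lambda_i(2\mathbf z_{t,i}-\mathbf w_t)$. Its convergence with diminishing step sizes is reported in [4] on the basis of experiments. A small change to our argument proves it.

**Corollary 1** *For real-valued convex $f_i$, Theorem 1 also holds for `FedRP`.*

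*Proof* By (3), $\mathbf w_{t+1}=\sum_i\lambda_i(2\mathbf z_{t,i}-\mathbf v_{t,i})$. By the parallelogram law, (4) is equivalent to

$$\|2\mathbf z_{t,i}-\mathbf v_{t,i}-\mathbf x\|^2+4\eta_tg_i(\mathbf z_{t,i})\le\|\mathbf v_{t,i}-\mathbf x\|^2 .$$

Thus (5) holds with $r_t:=4\eta_t\sum_i\lambda_ig_i(\mathbf z_{t,i})$. The only step that needs a new reason is $\mathbf z_{t,i}\to\mathbf w_\infty$ along the subsequence. It follows from Lemma 1, since $g_i\ge0$ and $g_i(\mathbf w_\infty)<\infty$:

$$\|\mathbf z_{t,i}-\mathbf w_\infty\|^2\le\|\mathbf v_{t,i}-\mathbf w_\infty\|^2+2\eta_tg_i(\mathbf w_\infty)\to0. \qquad\square$$

### 3.3 Comparison

All three proofs use the optimality condition (3), a basic inequality for proximal maps, and compactness. Table 1 lists where they differ.

**Table 1** Three routes to the convergence of `FedProx`

| | Ergodic route [4–6] | Two-estimate route [9, 10] | Sect. 3.1 |
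|---|---|---|---|
| Subgradients are taken at | every point | solutions and every iterate | one solution |
| Estimates for one round | one for each point and subgradient | boundedness, then descent | (5) |
| Further tools | maximal monotonicity; lemma of [7] | subgradient bounds on bounded sets | none |
| Convergence of | $\bar{\mathbf w}_t$ | $\mathbf w_t$ and $\bar{\mathbf w}_t$ | $\mathbf w_t$ and $\bar{\mathbf w}_t$ |

The ergodic route combines two firm nonexpansiveness inequalities at an arbitrary point of the graph of the subdifferential. It then passes to a limiting variational inequality, invokes maximality, and checks the three hypotheses of the lemma of [7], one of which concerns convex hulls of tails of the sequence. Our proof has none of these steps. In return, the ergodic route applies to monotone operators in Hilbert spaces, whereas we use function values and finite dimension. Both are part of the setting of [4].

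The two-estimate route, with expectations replaced by averages over users, is the shortest earlier argument that we know. It first proves (5) without the term $r_t$ (compare [9, Theorem 1] and [10, Theorem 3.5(i)]), which gives boundedness. It then starts again from the proximal step and derives

$$\|\mathbf w_{t+1}-\mathbf x\|^2+2\eta_t\big(f(\mathbf w_t)-f(\mathbf x)\big)\le\|\mathbf w_t-\mathbf x\|^2+\eta_t^2\sum_i\lambda_i\|\mathbf b_{t,i}\|^2,\qquad\mathbf b_{t,i}\in\partial f_i(\mathbf w_t) \tag{6}$$

(compare [9, Lemma 3.4] and [10, Eq. (3.17)]). Next it bounds the $\mathbf b_{t,i}$ using the boundedness of the iterates, and sums (6) to find a limit point in $\mathsf F$. Keeping $r_t$ in (5) makes this entire second stage unnecessary. The following example shows that the stage is not implicit in our proof either.

**An example where the descent estimate is unavailable**

Write $\mathbf w=(p,q)\in\mathbb R^2$ and take two users of equal weight. Let $f_1$ equal $0$ on $\{p\le0\}$ and $\infty$ elsewhere, and let $f_2(p,q)=-p$. The solution set is the line $\{p=0\}$, and (3) holds with $\mathbf a_1=-\mathbf a_2=(1,0)$. If $p_1>0$, then

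$$p_{t+1}=\tfrac12(p_t+\eta_t)>0\qquad\text{for all }t.$$

Thus $f(\mathbf w_t)=\infty$ and $\partial f_1(\mathbf w_t)=\emptyset$ in every round, so (6) cannot be used. The proof of Theorem 1 applies unchanged, because it never evaluates an objective at the server's iterates.

## 4 Conclusions

We proved the convergence of `FedProx` with diminishing step sizes from a single inequality. Subtracting affine functions gives the users a common minimizer, and the resulting shifts cost only $\mathfrak H\eta_t^2$ per round because they average to zero. Square summability makes the total cost finite, and non-summability forces a limit point to be a solution. The argument also gives convergence without averaging and, for real-valued objectives, convergence of `FedRP`.
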